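\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}

\title{Search Can Overcome the Parity Barrier in NIM:\\
Perfect Play from One Frame and One Policy Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can search make up for a network that cannot compute the invariant governing a game? Optimal play in NIM depends on parity, and Riis showed that no polynomial-size, constant-depth ($\AC^0$) network always selects a winning move from the current board alone. His ways around this barrier add a second frame, several rollout heads or recurrent memory. We show that search with one single-frame policy head is enough. For $N$ heaps of $B$ bits, we construct constant-depth policy and value heads, of size polynomial in $N$ and $2^B$, with which AlphaZero's PUCT search finds a winning move in every winning position using $O((NB+2^B)^2)$ simulations. Here the exploration coefficient is constant, unvisited moves are scored as losses, and the heads are built for the given budget. The same holds for every sum of $N$ impartial games with at most $2^B$ positions each.

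The construction rests on one memoryless randomised $\AC^0$ policy whose self-play tests the nim-sum. The second player always wins the rollout when the nim-sum is zero, and wins with probability at most $1/2$ otherwise. No such policy achieves a constant below $1/2$. These are existence results: we do not show that training finds the networks.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An AlphaZero-style agent has two parts. A network proposes moves and evaluates positions, and a tree search turns many calls to that network into one decision \citep{silver2018}. The usual account of their success is that the network is roughly right and the search corrects its errors.

NIM appears to defeat this arrangement. A position is lost exactly when the bitwise XOR of its heap sizes, the \emph{nim-sum}, is zero. \citet{zhou2026} found that AlphaZero-style agents deteriorate as the board grows. They attributed this to networks that cannot model parity and so give the search no useful guidance. \citet{riis2024} made the limitation of the network precise. His fixed-scale quantised networks lie in $\AC^0$, and no such network can choose a winning move in every winning position from a single frame.

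That leaves open whether the \emph{agent} is limited. Riis asked whether planning can compensate. He showed that $B$ different rollout policies together reveal a $B$-bit nim-sum, whereas any one of them reveals a single bit. His lower bound expressly excludes other policies and general tree search. He also left open the existence of a \emph{universal verifier}, a shallow policy whose self-play classifies arbitrary starting positions, even when the policy sees two frames.

There is good reason to expect failure. A memoryless policy cannot tell whether a rollout has just started or is half finished. Every intermediate position is itself a possible starting position and must receive its own correct verdict. For a deterministic policy this forces optimal play, which is impossible.

We show that one coin toss removes this obstacle. The two simulated players use the lowest bit of the nim-sum to decide who leads and who answers, and use the order of the heaps to pass a message. In this way they shrink the board while preserving a nim-sum that neither can compute. We then turn this policy into a pair of heads under which AlphaZero's search rule, with selection by visit count, plays perfectly.

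\subsection{Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{Perfect play by tree search.}
For every budget $T$ above a constant times $(NB+2^B)^2$, there are single-frame heads of constant depth and size polynomial in $T$ with which PUCT chooses a winning move whenever one exists (Theorem~\ref{thm:puct}). Unvisited moves are scored as losses. The stated budget is for a constant exploration coefficient; a logarithmic one costs a factor $O(\log^2T)$. The theorem covers all sums of $N$ impartial games with at most $2^B$ positions each.

\item \textbf{A single-frame verifier with one-sided error.}
One $\AC^0$ policy, tossing at most one coin per game, makes the second player win with probability $1$ from every position of nim-sum zero and at most $1/2$ from every other position (Theorem~\ref{thm:verifier}). Rollouts from legal successors then find a winning move with high probability (Corollary~\ref{cor:flat}).

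\item \textbf{Limits of shallow search.}
Such a verifier cannot be deterministic, and the constant $1/2$ is optimal. With $\AC^0$ heads of logarithmic precision and a fixed tie-breaking order, PUCT needs $N/(\log N)^{O(1)}$ simulations even for $B=2$ (Proposition~\ref{prop:limits}).
\end{itemize}

\subsection{Scope and limitations}

\begin{itemize}[leftmargin=*]
\item \textbf{Search conventions.}
We use a fresh tree, with no root noise or transposition table. Scoring unvisited moves as losses is used in the proof. We do not treat implementations that score them as draws.
\item \textbf{Dependence on the budget.}
The heads depend on $T$ and on the exploration schedule. We do not claim that one pair of heads works for every larger budget.
\item \textbf{Size and outputs.}
The heads output binary numbers, and priors may be exactly zero. The smallest permitted budget is polynomial in the number $N2^B$ of actions. It is polynomial in $N$ when $B=O(\log N)$. The verifier has size polynomial in $NB$ for all $B$.
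\item \textbf{No training claim.}
All networks are constructed by hand.
\end{itemize}

\subsection{Paper organisation}
Section~\ref{sec:framework} defines the networks and search procedures, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:nim} fixes notation for NIM. Section~\ref{sec:main} gives the results and the full construction of the verifier, and Section~\ref{sec:discussion} discusses their meaning for learning. The appendices contain the remaining proofs.

\section{Theoretical framework and search models}
\label{sec:framework}

\subsection{Shallow networks}
A board consists of $N$ blocks of $B$ bits, and $n=NB$. Logarithms are to base two. Circuits have unbounded fan-in AND and OR gates, and negations are free. Constant-depth, polynomial-size circuits can be compiled into the fixed-scale threshold networks of \citet[Appendix~C]{riis2024}, so we work with circuits throughout.

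We use two classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For $k=O(\log m)$, whether at least $k$ of $m$ bits are $1$ is decided by circuits of constant depth and size polynomial in $m$ \citep{ajtai1984,fagin1985}.
\item For each $d\ge2$ there is $b_d>0$ such that every $f\colon\{0,1\}^m\to\{0,1\}$ with a depth-$d$ circuit of size $S\ge2$ satisfies
\[
\bigl|\E_z\bigl[f(z)(-1)^{z_1+\dots+z_m}\bigr]\bigr|\le 2^{1-b_dm/(\log S)^{d-1}}
\]
for uniform $z$ \citep{hastad2014}.
\end{enumerate}

\subsection{Rollouts and tree search}

\begin{definition}[Rollout]
A \emph{single-frame policy} maps a nonterminal position, together with fresh random bits, to a legal move. It receives no history, move number or player identity. In a \emph{rollout} from $x$, both players follow the policy to the end of the game. We write
\[
U(x)=\Pr[\text{the second player wins}]-\Pr[\text{the first player wins}].
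\]
\end{definition}

Thus $U=1$ at the terminal position. Elsewhere $U(x)=-\E\,U(y)$, where $y$ is the successor chosen by the policy.

A \emph{policy head} gives a probability distribution $p(x,\cdot)$ on the legal successors of $x$. A \emph{value head} gives a number $v(x)\in[-1,1]$ for the player to move. Both see only $x$. An \emph{exploration schedule} is a continuous nondecreasing function $C\colon[1,\infty)\to(0,\infty)$. Put $\varphi(t)=C(t)\sqrt t$.

\begin{definition}[PUCT search]
\label{def:puct}
The tree initially contains only the root. For a node $z$ and a move $z\to y$, let $\nu(z,y)$ count the earlier simulations that took the move, and put $t(z)=1+\sum_y\nu(z,y)$. Let $Q(z,y)$ be the mean return of those simulations to the player making the move, with $Q(z,y)=-1$ when $\nu(z,y)=0$.

A simulation starts at the root and repeatedly takes a move maximising the \emph{score}
\begin{equation}
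\label{eq:score}
Q(z,y)+p(z,y)\,\frac{\varphi(t(z))}{1+\nu(z,y)},
\end{equation}
with ties broken arbitrarily. It stops at a terminal position or at a new node, which is added to the tree. The player to move there receives $-1$ at a terminal position and the output of the value head otherwise. The other player receives the negative. After $T$ simulations the agent plays a most visited root move.
\end{definition}

This is AlphaZero's selection rule. Its published pseudocode uses a logarithmically growing schedule and gives unvisited moves the value of a loss \citep{silver2018}. We call the second term of \eqref{eq:score} the \emph{bonus}. A move of prior zero is never selected, because every move of positive prior has score greater than $-1$.

\section{Related work}
\label{sec:related}

\paragraph{Neural networks and impartial games.}
The closest work is \citet{riis2024}; we use the numbering of its revised version. It proves the single-frame barrier (Theorem~5.2), the sufficiency of $B$ rollout heads (Proposition~5.9), and a bound for each one of those heads (Theorem~5.12(i)). Two of its ideas are ingredients here. Repeating the previous move's XOR difference restores the nim-sum, and iterating a shallow policy gives a deep computation. Our task is to make the first idea work without the previous frame. Empirical failures of AlphaZero-style training are reported for NIM by \citet{zhou2026}, and for Chomp and Connect Four by \citet{kong2026}. \citet{garrido2026} gives a hand-set ReLU network for NIM that computes XOR directly, which our heads cannot do on large boards.

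\paragraph{Weak rollout policies.}
Uniformly random play in NIM is won by each player with probability exactly $1/2$ as soon as some heap exceeds one \citep{devlin2024}. In Go, \citet{gelly2007} observed that a stronger rollout policy can give a weaker search. \citet{silver2009} proposed optimising the accuracy of average outcomes in place of playing strength. Theorem~\ref{thm:verifier} is an exact instance of this distinction, in a class of policies for which optimal play is provably unavailable.

\paragraph{Analysis of tree search.}
UCT converges to the correct move in the limit \citep{kocsis2006}, but may need hyper-exponential time in the depth \citep{coquelin2007}. \citet{grill2020} relate PUCT's visit counts to regularised policy optimisation. Our guarantee holds at a polynomial budget, and follows from a direct analysis of the counts.

\paragraph{Circuits and coding.}
Our lower bounds adapt the argument that a short interaction with $\AC^0$ circuits reveals little about parity \citep{chattopadhyay2012}. Passing a message through the choice of an irreversible move is in the spirit of write-once memory codes \citep{rivest1982} and of the modular-sum card trick described by \citet{kleber2002}.

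\section{Impartial games and NIM}
\label{sec:nim}

A NIM position is a vector $x\in\{0,\dots,2^B-1\}^N$. A move decreases one coordinate, and a player who cannot move loses. Put $\sigma(x)=x_1\oplus\dots\oplus x_N$. By \citet{bouton1901}, $x$ is lost for the player to move, a \emph{$\cP$-position}, exactly when $\sigma(x)=0$. Otherwise it is an \emph{$\cN$-position}. An agent has \emph{strong mastery} if it moves from every $\cN$-position to a $\cP$-position.

In a sum of finite acyclic impartial games, a move is made in one component. Each component position has a \emph{nimber}, and has a move to a position of each smaller nimber. The sum is a $\cP$-position exactly when its nimbers have XOR zero \citep{berlekamp2001}.

\paragraph{Columns.}
Let $c_j(x)$ count the heaps whose bit $j$ is set. Thus $x$ is a $\cP$-position exactly when every $c_j$ is even. A move changes each $c_j$ by at most one. Write
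\[
a(x)=c_0(x),\qquad s(x)=\max_{j\ge1}c_j(x),
\]
with $s=0$ if $B=1$. Call $x$ \emph{even} or \emph{odd} according to the parity of $a(x)$, its number of odd heaps. Every odd position is an $\cN$-position.

\paragraph{Differences.}
A move from $x_i$ to $x_i'$ has \emph{difference} $\delta=x_i\oplus x_i'$, and changes $\sigma$ to $\sigma\oplus\delta$. For $\delta\ge1$, let $x[\delta]$ be the result of XORing $\delta$ into the first heap that contains the leading bit of $\delta$. This is a legal move whenever such a heap exists, and is undefined otherwise. At an $\cN$-position,
\[
w(x)=x[\sigma(x)]
\]
is defined and is a winning move.

\section{Main results: limits and possibilities of shallow search}
\label{sec:main}

We begin with the limits, since they determine what a construction can aim for.

\subsection{Impossibility results}

\begin{proposition}[Limits of shallow search]
\label{prop:limits}
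Let $B=2$ and fix a depth $d\ge2$. Let $S\ge N\ge2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item No deterministic single-frame $\AC^0$ policy has $U=1$ at all $\cP$-positions and $U<1$ at all $\cN$-positions.
\item If a randomised single-frame policy of depth $d$ and size $S$ has $U\le-\gamma<0$ at all $\cN$-positions, then $\gamma=O((\log S)^{d+1}/N)$.
\item If PUCT achieves strong mastery with heads of depth $d$, size $S$ and $O(\log S)$ bits per output, breaking ties by a fixed order on actions, then $T=\Omega(N/(\log S)^{d+3})$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof outline]
In (i), the policy would have to play optimally. For (ii) and (iii), a short record of simulated play says almost nothing about the nim-sum of a random board. In particular, a rollout must often move between two $\cN$-positions. Under the hypothesis of (ii), each such move raises the expectation of $|U|$, which cannot exceed $1$. Appendix~\ref{app:limits} gives the proofs.
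\end{proof}

Thus a shallow policy cannot give the first player a constant advantage at every winning position. The best possible constants are $U=1$ on $\cP$-positions and $U\le0$ elsewhere. We now attain them.

\subsection{One rollout policy suffices}
\label{sec:verifier}

\begin{theorem}[Single-frame verifier]
\label{thm:verifier}
There is a randomised single-frame policy $\pi$, of constant depth and size polynomial in $NB$, such that for every NIM position $x$,
\[
U(x)=1\ \text{ if }\sigma(x)=0,\qquad U(x)\in\{0,-1\}\ \text{ if }\sigma(x)\ne0.
\]
Every rollout has fewer than $2NB$ moves and tosses at most one fair coin.
\end{theorem}

The policy first removes single tokens until at most four heaps are odd. From then on it can see whether the position is even or odd. At an even position it makes a move of odd difference, and at the resulting odd position it repeats that difference. Two differences are needed: $2^j+1$ shortens column $j$, and $1$ removes the odd heaps that this creates. The answering player must therefore be told which was used.

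\subsubsection{A message in the order of the heaps}

For a set $J$ of heap indices, put $r_J(i)=\min\{8,|\{h\in J:h<i\}|\}$. For a set $A$ of three indices, say that $(A,J)$ \emph{signals} if
\[
\sum_{i\in A}r_J(i)\equiv1\pmod 3.
\]

\begin{lemma}[Signalling]
\label{lem:signal}
If $|A|=4$, there is $i\in A$ such that $(A\setminus\{i\},J)$ does not signal. If $|A|=2$ and $|J|\ge9$, there is $h\in J\setminus A$ such that $(A\cup\{h\},J\setminus\{h\})$ signals.
\end{lemma}

\begin{proof}
In the first case, the four sums add up to $3\sum_{i\in A}r_J(i)\equiv0$. They cannot all be congruent to $1$.

In the second case, divide the first nine elements of $J$ into three consecutive triples. These span disjoint intervals, one of which contains no element of $A$. Let $h$ range over that triple. For $i\in A$, the number $r_{J\setminus\{h\}}(i)$ does not depend on $h$, while $r_{J\setminus\{h\}}(h)$ takes three consecutive values. One choice therefore signals.
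\end{proof}

\subsubsection{The policy}

Call a column $j\ge1$ \emph{settled} if $c_j\in\{0,2,4,6,8\}$. The \emph{pivot} is the highest unsettled column $j\ge1$, if there is one. At a nonterminal position $x$, the policy $\pi$ moves as follows.

\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item If $a\ge5$, or if $a\ge1$ and there is no pivot, move to $x[1]$.
\item If $a=0$ and there is no pivot, move to $x[2^k+1]$, where $k$ is the highest nonempty column.
\end{enumerate}
In the remaining cases $a\le4$ and there is a pivot $j$. Let $A$ be the set of odd heaps and $J$ the set of heaps containing bit $j$.
\begin{enumerate}[label=(R\arabic*),leftmargin=*,start=3]
\item If $a=4$, remove one token from the first heap $i\in A$ for which $(A\setminus\{i\},J)$ does not signal.
\item If $a=3$ and $(A,J)$ does not signal, move to $x[1]$.
\item If $a=1$, or if $a=3$ and $(A,J)$ signals, move to $x[2^j+1]$.
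\item If $a\in\{0,2\}$ and $c_j\ge10$, use difference $2^j+1$. For $a=0$, move to $x[2^j+1]$. For $a=2$, use the first heap $h\in J\setminus A$ for which $(A\cup\{h\},J\setminus\{h\})$ signals.
\item If $a\in\{0,2\}$, $c_j\le9$ and some column $k\notin\{0,j\}$ is nonempty, move to $x[2^k]$ for the highest such $k$.
\item Otherwise, toss a fair coin and move to $x[2^j]$ or $x[2^j+1]$.
\end{enumerate}
Lemma~\ref{lem:signal} shows that the moves exist. In (R7) and (R8), the count $c_j$ is odd because column $j$ is unsettled.

For example, the rollout from $(2,2)$ continues $(1,2)$, $(1,1)$, $(0,1)$, $(0,0)$. From $(4,2,1)$ it goes to $(1,2,1)$, where the coin chooses between $(1,0,1)$ and $(1,1,1)$.

\begin{lemma}[Repeating a difference from one frame]
\label{lem:mirror}
Suppose that $x$ is even and that $\pi$ moves to $y$ by \textup{(R1)}, \textup{(R2)}, \textup{(R3)} or \textup{(R6)}, with difference $\delta$. Then $y$ is odd and $\pi(y)=y[\delta]$. In particular, $\sigma(\pi(y))=\sigma(x)$.
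\end{lemma}

\begin{proof}
In each case $\delta$ is odd, so $y$ is odd. After (R1), either $a(y)\ge5$ or there is still no pivot, so (R1) applies again. After (R2), there is one odd heap and column $k$ is the only unsettled column, so (R5) repeats the difference. After (R3), the pivot and $J$ are unchanged and (R4) applies.

After (R6), we have $c_j(y)\ge9$, so $j$ is still the pivot. Either $a(y)=1$, or $a(y)=3$ and the new pair signals. Hence (R5) repeats the difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:verifier}]
We prove by induction on the number of tokens that
\begin{equation}
\label{eq:even}
U(x)=\mathbf 1\{\sigma(x)=0\}\qquad\text{for every even }x.
\end{equation}
This holds at the terminal position. If Lemma~\ref{lem:mirror} applies, two moves lead to a smaller even position with the same nim-sum and the same value of $U$.

Under (R7), both $x$ and its successor are even positions with $c_j$ odd. The successor has $U=0$ by induction, so $U(x)=0$.

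Under (R8), only columns $0$ and $j$ can be nonempty, and $\sigma(x)=2^j$. The successor $x[2^j]$ is a $\cP$-position and has $U=1$. The successor $x[2^j+1]$ has nim-sum $1$ and no pivot. Rule (R1) takes it to a $\cP$-position, so it has $U=-1$. Again $U(x)=0$, which proves \eqref{eq:even}.

At an odd position, the policy deterministically makes a move of odd difference. The successor is even, so \eqref{eq:even} gives $U\in\{0,-1\}$.

Within two moves of a coin toss the rollout reaches a $\cP$-position. By Lemma~\ref{lem:mirror}, every later even position is a $\cP$-position, so (R8) is not used again. Every move decreases
\begin{equation}
\label{eq:potential}
\Phi(x)=c_0(x)+2\sum_{j\ge1}c_j(x)\le2n-N,
\end{equation}
which bounds the length.

Finally, the rules only count up to ten, select the first or last index with a given property, and XOR two words. Each of these operations has constant depth and polynomial size, and they are composed a constant number of times.
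\end{proof}

\begin{corollary}[Monte Carlo move selection]
\label{cor:flat}
For $0<\beta<1$, the outcomes of rollouts of $\pi$ from legal successors of an $\cN$-position identify a winning move with probability at least $1-\beta$. The expected number of simulated moves is $O(NB(2^B+\log(1/\beta)))$.
\end{corollary}

\begin{proof}
Put $r=B+\lceil\log(1/\beta)\rceil$. From each successor $x[\delta]$, run up to $r$ independent rollouts, and discard it as soon as the first player wins one. Play the first survivor. The successor $w(x)$ always survives. Each other successor survives with probability at most $2^{-r}$ and uses at most two rollouts in expectation. There are fewer than $2^B$ of them.
\end{proof}

For constant $\beta$, this matches the bound $O(BN2^B)$ that Riis obtains with $B$ deterministic heads. The queries are legal successors and the readout has constant depth, as his interface requires. There is no conflict with his single-head bound, which concerns his particular policies.

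\subsection{Tree search achieves strong mastery}

\begin{theorem}[Strong mastery by PUCT]
\label{thm:puct}
For every $c>0$ there is $K$ with the following property. Let $N,B\ge1$, let $C$ be an exploration schedule with $C(1)\ge c$, and let $T$ be an integer with
\begin{equation}
\label{eq:budget}
T\ge K\,C(T)^2\,(NB+2^B)^2.
\end{equation}
There are single-frame policy and value heads, of absolute constant depth, size $T^{O(1)}$ and $O(\log T)$ bits per output, with which the search of Definition~\ref{def:puct} achieves strong mastery of NIM on $N$ heaps of $B$ bits. At every $\cN$-position, one winning move receives more than half of the $T$ root visits.

The same holds for every sum of $N$ impartial games, each having at most $2^B$ positions encoded by $B$ bits.
\end{theorem}

In particular, for constant $C$ and $B=O(\log N)$, both heads are in $\AC^0$ at a budget polynomial in $N$. If $B$ is also fixed, $O(N^2)$ simulations suffice.

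\begin{proof}[Proof outline]
Two difficulties separate this from Theorem~\ref{thm:verifier}.

First, a search does not average over the two moves of (R8): it discovers which one wins. We replace the coin by a family of \emph{neutral} positions on which the value head reports $0$. The policy is adjusted so that even $\cN$-positions with a long column $j\ge1$ drift into this family. Other lines reach positions where the head reports the true value scaled by a small $\varepsilon$. In both regions the policy branches enough that the search never reaches the end of the game.

Second, the root must examine every possible difference, while nodes below it must follow one line for many moves. The policy head cannot tell which node is the root. We give the alternatives a prior so small that a node tries them only after about $H$ visits, and take $T\approx2.3H$. The root passes this threshold and then identifies the winning successor. That successor gains a majority of the visits before its own exploration can spoil its mean return.

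Appendix~\ref{app:heads} constructs the heads and Appendix~\ref{app:search} analyses the search.
\end{proof}

\section{Discussion and broader implications}
\label{sec:discussion}

\subsection{Where the barrier remains}
A parity lower bound for the network does not by itself limit the playing strength of the network combined with search. It does constrain the training target. AlphaZero trains its policy head to reproduce the search's visit distribution. If the search plays perfectly and the head's most likely move always agrees with it, then the head alone has strong mastery. This is impossible in $\AC^0$ for $B\ge2$. Thus shallow heads that yield perfect play exist, but on large boards none can reproduce its own search output. This suggests studying objectives that reward the quality of the resulting search, as simulation balancing does for rollouts \citep{silver2009}.

\subsection{Open questions}
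We do not know whether Theorem~\ref{thm:puct} holds when unvisited moves are scored as draws, or with one pair of heads for all sufficiently large budgets. For fixed $B\ge2$ and constant $C$, the necessary budget in the setting of Proposition~\ref{prop:limits}(iii), with polynomial-size heads, lies between $N/(\log N)^{O(1)}$ and $O(N^2)$.

\section{Conclusion}
A shallow single-frame network cannot compute the nim-sum, but it can direct a simulated game that preserves the nim-sum until it becomes easy to test. One randomised policy then verifies NIM positions with optimal constants. Under the stated conventions, one policy head and one value head give PUCT strong mastery at a budget polynomial in the number of actions. Whether training can find such heads remains open.

\appendix

\section{Construction of the heads}
\label{app:heads}

\subsection{Parameters}
Put $D=3n$ and $L=4\lceil\log T\rceil$. Let $\varepsilon$ be the power of two with $1/(200D)<\varepsilon\le1/(100D)$. We take $K$ large enough that $T\ge8$ and $C(T)^2\le T$. Then $L\ge12$ and $\varphi(T)\le T$.

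Since $C$ is nondecreasing,
\begin{equation}
\label{eq:growth}
\varphi(t')/\varphi(t)\ge\sqrt{t'/t}\qquad(t'\ge t\ge1).
\end{equation}
The interval $[1/\varphi(T/2.3),\,1/\varphi(T/2.39)]$ therefore has length at least $1/(100T)$. Choose a dyadic number $\eta$ with $O(\log T)$ bits in it, and define the real number $H$ by
\[
\eta\,\varphi(H)=1,\qquad\text{so that}\qquad 2.3H\le T\le2.39H.
\]
Set
\[
H_-=\lfloor(1-2\varepsilon)H\rfloor,\quad H_+=\lceil(1+3\varepsilon)H\rceil,\quad
k_0=\lceil25/c^2\rceil,\quad k_1=\lceil4\eta\varphi(T)/\varepsilon\rceil.
\]
For $K$ sufficiently large in terms of $c$, condition \eqref{eq:budget} gives
\begin{equation}
\label{eq:params}
\begin{gathered}
\eta2^B\le\tfrac12,\qquad D\le H/100,\qquad \varepsilon H\ge2,\qquad 2\lceil\log T\rceil\ge k_0+4,\\
\varphi(T)/H_-\le\varepsilon/4,\qquad 2^Bk_1\le H/20.
\end{gathered}
\end{equation}
The first inequality uses $\eta\le1/(c\sqrt H)$. The last two use $\varphi(T)/H=O(C(T)/\sqrt T)$ and $\eta\varphi(T)\le2C(T)/c$. Since $\varepsilon\le1/300$, it follows that
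\begin{equation}
\label{eq:window}
H_-\ge0.99H,\qquad H_+\le1.02H,\qquad H_+-H_-\le6\varepsilon H.
\end{equation}

\subsection{Endgame and middlegame}
A $\cP$-position is \emph{neutral} if $a=0$ and $s\le L+4$. An $\cN$-position $x$ is neutral if $w(x)$ is. Put $f=\max\{a,s\}$. A position belongs to the \emph{endgame} if it is neutral or has $f\le L$. All other positions belong to the \emph{middlegame}. Note that $L$ is even.

\paragraph{Endgame heads.}
Give each endgame position the label
\[
u(x)=\begin{cases}0&\text{if $x$ is neutral},\\ 1&\text{if $x$ is a non-neutral $\cP$-position},\\ -1&\text{if $x$ is a non-neutral $\cN$-position},\end{cases}
\]
and set $v(x)=-\varepsilon u(x)$. At an $\cN$-position, put prior $1$ on $w(x)$. At a nonterminal $\cP$-position, take the lowest $j\ge0$ with $c_j=f$. For each of the first two heaps containing bit $j$, put prior $1/2$ on clearing that bit.

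\paragraph{Middlegame heads.}
Let $\tau(x)$ be $\sigma(x)$ with bit $0$ cleared. The \emph{main move} is
\[
\mu(x)=\begin{cases}
x[\tau]&\text{if $s\le L$ and $\tau\ne0$},\hfill\quad\text{(M1)}\\
x[1]&\text{if $L<s\le L+2$, $a\in\{1,2\}$ and $\sigma\ne0$},\hfill\quad\text{(M2)}\\
\pi(x)&\text{otherwise}.
\end{cases}
\]
This is deterministic, since (R8) applies only when $f\le9$. The \emph{candidates} at $x$ are $\mu(x)$ and the following successors, where defined:
\begin{itemize}[leftmargin=*]
\item every $x[\delta]$, if $s\ge L+3$;
\item $x[\tau]$ and $x[\tau\oplus1]$, if $s\le L+2$.
\end{itemize}
Each candidate other than $\mu(x)$ is a \emph{side move} and has prior $\eta$. The main move has the remaining prior, which is at least $1/2$ by \eqref{eq:params}. Set $v(x)=0$.

\begin{lemma}[The heads are shallow]
\label{lem:shallow}
The heads have constant depth, size $T^{O(1)}$ and $O(\log T)$ bits per output.
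\end{lemma}

\begin{proof}
For large $K$ we have $T\ge N2^B$. Padding each column to $T$ bits, (F1) lets us compute $\min\{c_j,L+6\}$ for every $j$. This determines $\tau$ when $s\le L+5$, and $\sigma$ when $f\le L+5$. Every neutral position has $a\le1$ and $s\le L+5$. Hence neutrality, membership of the endgame and the endgame heads are computable. The middlegame rules use $\tau$ and $\sigma$ only within these ranges, and $\pi$ is shallow.

It remains to compute the prior of the main move. The number of defined successors $x[\delta]$ is $\sum_{j:c_j>0}2^j$. The number of side moves is thus a function of $B+O(1)$ bits computable in constant depth, and the prior can be read from a table of size $T^{O(1)}$.
\end{proof}

\begin{lemma}[Endgame labels persist]
\label{lem:endgame}
Let $x$ be an endgame position with $f(x)\ge4$. Every move of positive prior leads to an endgame position $y$ with $u(y)=-u(x)$, and exactly one of $x,y$ is a $\cP$-position.
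\end{lemma}

\begin{proof}
Suppose that $x$ is an $\cN$-position, so that $y=w(x)$. Then $x$ is neutral exactly when $y$ is. If neither is, the counts of $y$ are even and at most $L+1$. Hence $f(y)\le L$ and $u(y)=1$.

Suppose that $x$ is a $\cP$-position. Then $\sigma(y)=2^j$, and $w(y)$ has the counts of $x$ except that $c_j$ is smaller by two. If $x$ is neutral, so are $w(y)$ and $y$. Otherwise $f(x)\le L$ and $a(x)\ge2$. In this case $a(w(y))\ge2$ as well, because $j=0$ implies $a(x)=f(x)\ge4$. Thus $y$ is non-neutral with $f(y)\le L$, and $u(y)=-1$.
\end{proof}

\subsection{Where the main moves lead}
Extend the labels to the middlegame by $u(x)=-u(\mu(x))$. The heads do not compute these labels; the search will discover them.

\begin{lemma}[Labels identify the winning move]
\label{lem:labels}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item From any position, at most $D$ main moves lead to the endgame.
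\item Every non-neutral $\cP$-position has $u=1$.
\item Every even $\cN$-position with $s>L$ has $u=0$.
\item Every $\cN$-position with $s\ge L+2$ or $\sigma=1$ has $u\le0$.
\item At a middlegame $\cN$-position $x$, the move $w(x)$ is a candidate with $u=1$, and every other candidate has $u\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i).} Every main move except (M1) decreases the potential \eqref{eq:potential}. After an (M1) move, all counts $c_j$ with $j\ge1$ are even and at most $L+1$. Thus $\tau=0$ and $s\le L$. Any further main move has $a>L$ and uses (R1), so there are at most $N$ more. The total is at most $(2n-N)+1+N\le D$.

\smallskip\noindent
\textbf{Part (ii).} We use induction on the number of tokens. The endgame case is the definition. Let $x$ be a middlegame $\cP$-position and put $y=\mu(x)=\pi(x)$. By Lemma~\ref{lem:mirror}, $\pi(y)=w(y)$. We check that the conditions of (M1) and (M2) fail at $y$, and that $a(w(y))\ge2$.
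\begin{itemize}[leftmargin=*]
\item If $a(x)\ge4$, the difference is $1$. Thus $\tau(y)=0$, $a(y)\ge3$ and $a(w(y))\ge2$.
\item If $a(x)=2$, then $s(x)\ge L+2$ and (R6) applies. Thus $s(y)>L$, $a(y)=3$ and $a(w(y))\in\{2,4\}$.
\item If $a(x)=0$, then $s(x)\ge L+6$ because $x$ is not neutral. Again (R6) applies, and $s(y)\ge L+5$. The only odd heap of $y$ lacks the pivot bit, so $w(y)$ changes an even heap and $a(w(y))=2$.
\end{itemize}
Hence neither $w(y)$ nor $y$ is neutral. If $y$ is in the endgame, $u(y)=-1$ by definition. Otherwise $u(y)=-u(w(y))=-1$ by induction. Therefore $u(x)=1$.

\smallskip\noindent
\textbf{Part (iii).} Again use induction. An endgame position with $s>L$ is neutral, so let $x$ be in the middlegame and put $y=\mu(x)$. If $a(x)=0$, then $s(x)\ge L+5$, since otherwise $w(x)$ would be neutral. There are four cases.
\begin{itemize}[leftmargin=*]
\item (M2) applies at $x$. Then $a(y)=1$ and $s(y)=s(x)$, so the condition of (M2) holds at $y$.
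\item $a(x)\ge4$. Then $y=\pi(x)$ has $a(y)\ge3$ and $s(y)=s(x)$.
\item (R6) is used. Then either $a(y)=3$ and $s(y)\ge L+2$, or $a(y)=1$ and $s(y)\ge L+4$.
\item (R7) is used. Then $s(x)\ge L+3$, and $y$ is an even $\cN$-position with $s(y)>L$.
\end{itemize}
The last case follows by induction. In the first three, $s(y)>L$, so $y$ is neutral or in the middlegame. If it is neutral, $u(x)=0$. Otherwise $\mu(y)$ repeats the difference: by (M2) in the first case, and by Lemma~\ref{lem:mirror} in the next two, where $\mu(y)=\pi(y)$. The result is an even $\cN$-position with $s>L$, so $u(x)=u(\mu(y))=0$.

\smallskip\noindent
\textbf{Part (iv).} By the definition and (iii), we need only consider an odd middlegame position $y$. If $s(y)\ge L+2$, its main move has odd difference and leads to an even position with $s>L$. That position has $u\ge0$ by (ii), (iii) or neutrality. Otherwise $\sigma(y)=1$, so $s(y)$ is even and at most $L$. Then $a(y)>L$, and $\mu(y)=y[1]$ is a $\cP$-position, with $u\ge0$. In both cases $u(y)\le0$.

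\smallskip\noindent
\textbf{Part (v).} The move $w(x)$ is a candidate because $\sigma\in\{\tau,\tau\oplus1\}$. It is not neutral, since $x$ is not, so (ii) gives $u(w(x))=1$. Every candidate has the form $x[\delta]$, except possibly a main move by (R3) or (R6), which leads to an odd position. Hence every other candidate $y$ is an $\cN$-position.

If $s(x)\ge L+3$, part (iv) applies to $y$. It also applies if $y$ is $x[\tau]$ or $x[\tau\oplus1]$, since then $\sigma(y)=1$. This includes the main move when $s(x)\le L$.

There remains $y=\mu(x)$ with $L<s(x)\le L+2$. If $x$ is even, $u(y)=-u(x)=0$ by (iii). If $x$ is odd, then $y$ is even. Either $s(y)>L$ and (iii) applies, or the move used (R5) and $s(y)\le L$. In the latter case $a(y)\le4$, so $y$ is an endgame $\cN$-position and $u(y)\le0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:puct}}
\label{app:search}

If the root is an endgame $\cN$-position, its only move of positive prior is winning and receives every visit. We therefore fix a middlegame $\cN$-position $x$ as the root. For a nonterminal node $z$ other than the root, $t(z)$ equals the number of simulations that have reached it.

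\begin{lemma}[The endgame is not exhausted]
\label{lem:depth}
No simulation reaches the terminal position, so all returns lie in $[-\varepsilon,\varepsilon]$. A simulation that enters an endgame node $z$ returns $\varepsilon u(z)$ to the player who moved to $z$.
\end{lemma}

\begin{proof}
Call the first endgame node on a path its \emph{entry}. The parent of an entry has $f>L$, so the entry has $f\ge L$. Put $\ell=2\lceil\log T\rceil+k_0$. Within $\ell$ moves of an entry we have $f\ge L-\ell\ge4$ by \eqref{eq:params}. By Lemma~\ref{lem:endgame}, it suffices to show that no simulation goes $\ell$ moves beyond an entry.

Consider the first simulation that does. All earlier returns are as stated. At each endgame $\cP$-node on its path, the two moves of positive prior have therefore produced one and the same return $q\le0$ whenever taken. Once both have been tried, a less visited one is chosen. If one has $k\ge k_0$ visits and the other has none, their scores are respectively at most $\varphi(k+1)/4$ and exactly $-1+\varphi(k+1)/2$. Since $\varphi(k_0)\ge5$, the unvisited move is chosen.

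Consequently, including the present simulation, each child of such a node $z$ has at most $\max\{k_0,t(z)/2\}$ visits. The entry has at most $T$ visits, and every second node on the path is a $\cP$-node. The node $2\lceil\log T\rceil$ moves beyond the entry thus has at most $k_0$ visits. Every child has fewer visits than its parent, so the node $k_0$ moves further on has none. This is a contradiction.
\end{proof}

\begin{lemma}[Early simulations follow main moves]
\label{lem:quiet}
The first $H_-$ selections at any middlegame node take the main move. For a root candidate $y$ and $k\le H_-$, the $k$th simulation through $y$ returns either $0$ or $\varepsilon u(y)$ to the root player. It returns $\varepsilon u(y)$ if $k>D$.
\end{lemma}

\begin{proof}
The first selection takes the main move because its prior is largest. After that, the main move has score greater than $-\varepsilon$ by Lemma~\ref{lem:depth}. For $t\le H_-$, \eqref{eq:growth} bounds the score of an unvisited side move by
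\[
-1+\eta\varphi(t)\le-1+\sqrt{1-2\varepsilon}\le-\varepsilon.
\]
This proves the first claim.

The first $H_-$ simulations through $y$ therefore use only main moves at middlegame nodes from $y$ onwards. Each extends that line by one node and returns $0$, until the line reaches the endgame. The line has at most $D$ middlegame nodes by Lemma~\ref{lem:labels}(i). Thereafter the return is $\varepsilon u(y)$ by Lemma~\ref{lem:depth}, because labels and returns both change sign at each move.
\end{proof}

\paragraph{Selection at the root.}
Write $w=w(x)$, $\nu_y=\nu(x,y)$ and $Q_y=Q(x,y)$. Suppose, for a contradiction, that $\nu_w<1.2H$ throughout the search, including at its end. Call a root selection \emph{late} if at least $H_+$ selections precede it.

At every late selection, $w$ has score at least $\varepsilon/2$. Indeed, its prior is at least $\eta$ and its label is $1$, so Lemmas~\ref{lem:depth} and~\ref{lem:quiet} give the following four cases.
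\begin{itemize}[leftmargin=*]
\item If $\nu_w=0$, the score is at least $-1+\sqrt{1+3\varepsilon}\ge\varepsilon$, by \eqref{eq:growth}.
\item If $1\le\nu_w<2D$, then $Q_w\ge0$ and the bonus is at least $1/(2D)\ge\varepsilon$.
\item If $2D\le\nu_w\le H_-$, then $Q_w\ge\varepsilon(\nu_w-D)/\nu_w\ge\varepsilon/2$.
\item If $H_-<\nu_w<1.2H$, the total return is at least
\[
\varepsilon(H_--D)-\varepsilon(\nu_w-H_-)\ge0.77\,\varepsilon H\ge\varepsilon\nu_w/2.
\]
\end{itemize}

Now let $y\ne w$ be a candidate with $\nu_y\le H_+$. By Lemmas~\ref{lem:labels}(v) and~\ref{lem:quiet}, its first $H_-$ returns are nonpositive. Each later return is at most $\varepsilon$, so \eqref{eq:window} gives
\[
Q_y\le\varepsilon(H_+-H_-)/H_-\le7\varepsilon^2\le\varepsilon/8.
\]
Hence $y$ can win a late selection only if its bonus exceeds $\varepsilon/4$. If $y$ is the main move, it already has at least $H_-$ visits, and its bonus is at most $\varphi(T)/H_-\le\varepsilon/4$. If $y$ is a side move, its bonus is at most $\varepsilon/4$ once $\nu_y\ge k_1$.

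Every candidate has $\nu_y\le H_+$ at the first late selection. Since $k_1\le H_+$, the preceding paragraph shows inductively that this remains true for all $y\ne w$. It also shows that these moves together win at most $2^Bk_1\le H/20$ late selections. Therefore
\[
T\le H_++1.2H+H/20\le2.27H,
\]
contrary to $T\ge2.3H$. We conclude that the search ends with $\nu_w\ge1.2H>T/2$. Together with Lemma~\ref{lem:shallow}, this proves the theorem for NIM.

\paragraph{Sums of impartial games.}
A game with at most $2^B$ positions has all its nimbers below $2^B$. For each component position and each smaller nimber, fix one move that attains it. The nimbers and these moves are given by tables of size $2^{O(B)}$ per component. Apply the NIM heads to the vector of nimbers, and transfer each prior to the corresponding fixed move. At a nonterminal position whose nimbers are all zero, put prior $1$ on the first legal move. The depth remains constant and the size remains $T^{O(1)}$.

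If the root's nimber vector is an endgame $\cN$-position, its only move of positive prior is winning. If it is a middlegame $\cN$-position, the search selects only moves of positive prior and follows a run of the NIM search step for step. By Lemma~\ref{lem:depth}, that run never reaches the zero vector. Thus more than half of the visits go to one move that makes the XOR of the nimbers zero. \qed

\section{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}

Let $X$ be uniform on $\{0,1,2,3\}^N$.

\begin{lemma}[Short records hide the nim-sum]
\label{lem:record}
Let $Z=Z(X)$ take at most $2^r$ values. Suppose that each event $Z=z$ has a circuit of depth $e\ge2$ and size $S'\ge2$, and that $1\le r\le b_eN/(10(\log S')^{e-1})$. Then $\Pr[\sigma(X)=g(Z)]\le1/3$ for every function $g$.
\end{lemma}

\begin{proof}
For $k\in\{0,1,2,3\}$, the indicator of $\sigma(X)=k$ is $1/4$ plus one quarter of a signed sum of three parity characters. Each character involves at least $N$ input bits. Fixing the other bits and applying (F2) gives
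\[
\Pr[Z=z,\ \sigma(X)=g(z)]\le\tfrac14\Pr[Z=z]+2^{1-10r}.
\]
Summing over $z$ gives at most $1/4+2^{1-9r}<1/3$.
\end{proof}

\noindent\textbf{Part (i).}
A deterministic policy has $U=\pm1$, so the hypothesis gives $U=-1$ at every $\cN$-position. The chosen successor then has $U=1$ and is a $\cP$-position. This is strong mastery, which Theorem~5.2 of \citet{riis2024} excludes: from $(2,z_1,\dots,z_m)$ with $z_i\in\{0,1\}$, the only winning move sets the first heap to the parity of the $z_i$.

\medskip\noindent\textbf{Part (ii).}
Let $X=X_0,X_1,\dots$ be a rollout, held at the terminal position once it arrives there. Put $m=\lfloor\alpha N/(\log S)^{d+1}\rfloor$ for a sufficiently small $\alpha=\alpha(d)>0$. The claim is trivial if $m=0$.

Fix the random bits, and let $Z$ list the heap index, old size and new size for each of the first $m$ moves. It takes at most $(6N+1)^m$ values. Given a proposed list, each position along it is $X$ with some heaps replaced by constants. The list is checked by a conjunction of tests on input bits and on the outputs of at most $m$ copies of the policy. This has depth $d+1$ and size $O(S^2)$.

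For $k\le m$, the position $X_k$ is a $\cP$-position exactly when $\sigma(X)$ equals the XOR of the first $k$ differences. By Lemma~\ref{lem:record}, this has probability at most $1/3$. The bound survives averaging over the random bits. Hence, for $k<m$, both $X_k$ and $X_{k+1}$ are $\cN$-positions with probability at least $1/3$.

At every position $x$, with next position $y$, we have $|U(x)|\le\E|U(y)|$. At an $\cN$-position the hypothesis gives the stronger bound
\[
|U(x)|=\E\,U(y)\le\E|U(y)|-2\gamma\Pr[y\text{ is an $\cN$-position}].
\]
Thus $\E|U(X_{k+1})|\ge\E|U(X_k)|+2\gamma/3$ for $k<m$. Since $|U|\le1$, we obtain $\gamma\le3/(2m)$.

\medskip\noindent\textbf{Part (iii).}
We may assume $T\le N$. Let $Z$ record, for each simulation from $X$, the node at which it made its last move, that move's heap index and old and new sizes, whether the resulting position is terminal, and the return. This takes $O(T\log S)$ bits.

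A proposed record fixes every simulation path and all the numbers $\nu$ and $Q$. It also expresses each node as $X$ with some heaps replaced by constants. To check the record, we test its heap sizes, terminal flags and values, and test that each selected move beats every other legal move. Each comparison depends on $O(\log S)$ output bits of the policy head and the size of one heap, so it has a depth-two circuit of size $S^{O(1)}$ in those bits. The whole check has depth $d+3$ and size $S^{O(1)}$.

The difference of the move finally played is a function of $Z$. Under strong mastery it equals $\sigma(X)$ whenever $\sigma(X)\ne0$, which has probability $3/4$. Lemma~\ref{lem:record} therefore forces $T\log S=\Omega(N/(\log S)^{d+2})$. \qed

\end{document}
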